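\documentclass[11pt]{article}
\usepackage[margin=1in]{geometry}
\usepackage{amsmath,amssymb,amsthm}

\newtheorem{theorem}{Theorem}[section]
\newtheorem{lemma}[theorem]{Lemma}
\newtheorem{proposition}[theorem]{Proposition}
\theoremstyle{definition}
\newtheorem{condition}{Condition}
\newtheorem{assumption}{Assumption}
\newtheorem{remark}[theorem]{Remark}

\newcommand{\Z}{\mathbb Z}
\newcommand{\R}{\mathbb R}
\newcommand{\T}{\mathbb T}
\newcommand{\E}{\mathbb E}
\newcommand{\MSE}{\mathrm{MSE}}
\newcommand{\norm}[1]{\lVert #1\rVert}
\newcommand{\fh}{\widehat f_{N,M}}

\title{A Short Proof that Kernel Ridgeless Regression\\ is Inconsistent in Fixed Dimensions}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
Beaglehole, Belkin and Pandit showed that interpolating noisy labels on a grid with a translation-invariant kernel fails to recover a non-zero regression function, however the bandwidth is tuned. Their proof computes the generalization error exactly. We give a short proof that computes neither the error nor the interpolant. It rests on one deterministic inequality for linear combinations of kernel translates, obtained by comparing each frequency with its shortest alias. The argument is the same in every dimension, requires only a continuous target, and holds for all bandwidths simultaneously, with probability tending to one. It covers the Gaussian, Laplace and Cauchy kernels.
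\end{abstract}

\section{Introduction}

A predictor that fits noisy labels exactly can still be accurate on new inputs. This behavior, called benign overfitting \cite{BLLT}, occurs for kernel machines when the dimension grows with the sample size \cite{LR}.

In fixed dimension the standard kernels behave differently. Rakhlin and Zhai \cite{RZ} proved that Laplace kernel interpolation is inconsistent in odd dimensions, for every choice of bandwidth. Beaglehole, Belkin and Pandit \cite{BBP} proved inconsistency for a broad class of translation-invariant kernels, with data on a grid of the torus. They diagonalize the kernel matrix and the empirical operator, project the target onto the span of the representers, and derive exact formulas for three error terms. They then bound two of these terms from below, one by means of the Fourier decay of the target and a counting argument.

In this work we prove their main theorem without any of these steps. Let $h$ be \emph{any} linear combination of the representers, and let $p$ be a trigonometric polynomial whose frequencies are resolved by the grid. We show that, for every bandwidth,
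\[
\min\bigl\{\norm{p},\ \norm{h-p}_N\bigr\}\le C\,\norm{h-p},
\]
where $\norm{\cdot}$ is the $L^2$ norm and $\norm{\cdot}_N$ is the root mean square on the grid. Now let $p$ approximate the target and let $h$ interpolate the labels. The left side is then close to the smaller of the signal size and the noise level, and the right side is close to $C$ times the $L^2$ error. This is the theorem.

The idea behind the inequality is that the coefficient of $h$ at the shortest alias of a resolved frequency is pure error, since $p$ has no component there. Depending on the bandwidth, this one coefficient controls either the coefficient at the resolved frequency or the sum over all its aliases.

The whole proof consists of two lemmas (Section~\ref{sec:bound}) and a short deduction (Appendix~\ref{app:main}). It also settles a point about adaptivity. The formulas in \cite{BBP} average over the noise with the bandwidth held fixed, whereas our bound holds for each realization of the noise, so the bandwidth may depend on the labels. For completeness, Appendix~\ref{app:companion} proves the two companion theorems of \cite{BBP} as well.

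\paragraph{Related work}
The closest work is \cite{BBP}, and we know of no other proof of its main theorem. From it we take the model and the idea of treating the head and the tail of the kernel spectrum separately. Splitting the bandwidths at the scale of the data spacing goes back to \cite{RZ}. So does the strategy of turning errors at the data points into an $L^2$ error, carried out there with Sobolev inequalities. In approximation theory, comparisons of discrete and continuous norms are known as Marcinkiewicz--Zygmund inequalities \cite{Gro}. The Fourier description \eqref{eq:span} of a span of translates is classical \cite{Loc}, and Muthukumar et al.\ \cite{MVSS} explained overfitting on a grid through aliasing. Our contribution is to measure both head and tail against the shortest alias. This gives an inequality that applies directly to the error $h-p$.

For random designs, \cite{Buc,HHLS} extend \cite{RZ} to other Sobolev kernels, and \cite{MVS} treats the Gaussian kernel under a universality ansatz. Some restriction on the kernels is necessary, since the spiky-smooth kernels of \cite{HHLS} interpolate consistently.

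\section{Problem setup}

\paragraph{Notation}
The dimension $d\ge1$ is fixed. We equip the torus $\T^d=\R^d/2\pi\Z^d$ with the uniform probability measure, and write $\norm{\cdot}$ for the $L^2$ norm and $\norm{\cdot}_\infty$ for the supremum norm. The Euclidean length of $k$ is $|k|$, and $j=\sqrt{-1}$.

\paragraph{Nonparametric regression}
At each point $x$ of a design $X\subset\T^d$ we observe $y_x=f^*(x)+\xi_x$. The $\xi_x$ are independent draws from a fixed law with mean zero and variance $\sigma^2\in(0,\infty)$. The error of an estimator is $\MSE(\widehat f)=\norm{\widehat f-f^*}^2$. A sequence of estimators is \emph{weakly consistent} if its expected error tends to zero.

\paragraph{Kernel interpolation}
The ridgeless estimator for a positive definite kernel $K$ is the function of least RKHS norm that takes the value $y_x$ at every $x\in X$. By the representer theorem it has the form $\sum_{x\in X}\alpha_xK(\cdot,x)$. We use only this form and the fact that it fits the labels.

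\paragraph{Fourier analysis}
For $k\in\Z^d$ let $\phi_k(x)=e^{jk\cdot x}$. The Fourier coefficients of a function $u$ are $U[k]=\int u\,\overline{\phi_k}$, and Parseval's identity reads $\norm{u}^2=\sum_k|U[k]|^2$.

\section{Model}

\paragraph{Data design (grid on the torus)}
As in \cite{BBP}, $N$ is even and the design is the grid $X_N=(2\pi/N)\Z^d$ modulo $2\pi$, which has $n=N^d$ points. Put
\[
\norm{u}_N^2=\frac1n\sum_{x\in X_N}|u(x)|^2,
\qquad
Q=\Z^d\cap[-N/2,N/2)^d .
\]
The \emph{class} of $k\in Q$ is $k+N\Z^d$, and its members other than $k$ are the \emph{aliases} of $k$. The classes partition $\Z^d$. On the grid $\phi_{k+mN}=\phi_k$, and the $\phi_k$ with $k\in Q$ are orthonormal for $\norm{\cdot}_N$. Hence, if $u$ is the sum of an absolutely convergent Fourier series,
\begin{equation}\label{eq:grid}
\norm{u}_N^2=\sum_{k\in Q}\Bigl|\sum_{m\in\Z^d}U[k+mN]\Bigr|^2 .
\end{equation}

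\paragraph{Translation-invariant kernels}
For each bandwidth $M>0$ we have a kernel
\[
K_M(x,z)=\sum_{k\in\Z^d}G[k]\,\phi_k(x-z),
\qquad G[k]=G[-k]>0,\qquad \sum_kG[k]<\infty .
\]
The dependence of $G$ on $M$ is suppressed. Large $M$ corresponds to a narrow kernel. We write $\fh$ for the ridgeless estimator, which is unchanged if $K_M$ is multiplied by a positive constant.

A function $h=\sum_{x\in X_N}\alpha_xK_M(\cdot,x)$ has Fourier coefficients
\begin{equation}\label{eq:span}
H[k]=G[k]\sum_{x\in X_N}\alpha_xe^{-jk\cdot x}.
\end{equation}
The sum depends only on $k$ modulo $N$. Thus \emph{on each class, $|H|$ is a constant multiple of $G$}.

\paragraph{Target function}
The target $f^*$ is real and square-integrable, with Fourier coefficients $V[k]$. Let $\mathcal P_N$ be the span of $\{\phi_k:k\in Q\}$, and let
\[
\delta_N=\inf_{p\in\mathcal P_N}\norm{f^*-p}_\infty .
\]
If $f^*$ is continuous, then $\delta_N\to0$ by the Weierstrass approximation theorem.

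\section{Main result: Inconsistency for every bandwidth}

The main theorem needs only the following condition on the kernel.

\begin{condition}[Monotone envelope]\label{con:env}
There are a non-increasing function $\rho:[0,\infty)\to(0,\infty)$ and constants $b\ge1$, $\gamma>d$, all independent of $M$, such that after a suitable normalization of each $K_M$,
\begin{align}
\rho(|k|/M)\le G[k]&\le b\,\rho(|k|/M) &&\text{for all }k\in\Z^d,\label{eq:env}\\
\rho(t)&\le b\,(s/t)^\gamma\rho(s) &&\text{for all }t\ge s\ge\tfrac12.\label{eq:decay}
\end{align}
\end{condition}

The companion theorems use two assumptions in its place.

\begin{assumption}[Tail]\label{ass:tail}
There are a constant $B_1$ and a sequence $\eta_N\to0$ such that, whenever $M\le N$, all but at most $\eta_Nn$ of the $k\in Q$ satisfy $\sum_mG[k+mN]\le B_1\max_mG[k+mN]$.
\end{assumption}

\begin{assumption}[Head]\label{ass:head}
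There are $k_0\in\Z^d$, $m_0\in\Z^d\setminus\{0\}$ and a constant $B_2$ such that $G[k_0]\le B_2\,G[k_0+m_0N]$ for all large $N$ and all $M>N$.
\end{assumption}

These hypotheses follow from those of \cite{BBP}, which are recalled in Appendix~\ref{app:misc} along with the proofs of the next two propositions.

\begin{proposition}\label{prop:compare}
The Monotonic Boundedness condition of \cite{BBP} implies Condition~\ref{con:env}. Its Spectral Tail and Spectral Head assumptions imply Assumptions~\ref{ass:tail} and~\ref{ass:head}, respectively. The targets in its main theorem are continuous.
\end{proposition}

\begin{proposition}\label{prop:examples}
Condition~\ref{con:env} holds for the wrapped Gaussian, Cauchy and Laplace kernels, that is, for $G[k]=\rho(|k|/M)$ with $\rho(t)=e^{-t^2}$, $e^{-t}$ and $(1+t^2)^{-(d+1)/2}$.
\end{proposition}

\begin{remark}[Frequencies of mixed sign]\label{rem:sign}
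The hypotheses in \cite{BBP} are written for frequencies with non-negative coordinates, and its proofs apply them on all of $\Z^d$. The passage is automatic when $d=1$, or when $G$ is even in each coordinate, as in all the examples. For other kernels we follow those proofs and take the hypotheses to hold on all of $\Z^d$.
\end{remark}

\begin{theorem}[Inconsistency for all targets and all bandwidths]\label{thm:main}
Under Condition~\ref{con:env} there is a constant $C=C(d,\rho,b,\gamma)$ such that, for every continuous $f^*$, all $N$ and $M$, and every realization of the noise,
\begin{equation}\label{eq:main}
\min\bigl\{\norm{f^*},\norm{\xi}_N\bigr\}\le C\,\norm{\fh-f^*}+(C+1)\,\delta_N .
\end{equation}
Consequently, if $f^*\ne0$, then any bandwidths $M=M_N$, even ones chosen from the labels, satisfy
\[
\liminf_{N\to\infty}\ \E\,\MSE(\fh)\ \ge\ C^{-2}\min\bigl\{\norm{f^*}^2,\sigma^2\bigr\}\ >\ 0 .
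\]
Moreover, for any $t$ below this bound, with probability tending to one, $\MSE(\fh)\ge t$ for all $M>0$ simultaneously.
\end{theorem}

By Proposition~\ref{prop:compare}, this contains the main theorem of \cite{BBP}, both for $d=1$ and for $d>1$. The companion theorems are as follows.

\begin{theorem}[One target, all bandwidths]\label{thm:one}
Under Assumptions~\ref{ass:tail} and~\ref{ass:head}, let $f^*(x)=\cos(k_0\cdot x)$, a function of finite norm in the RKHS of $K_1$. Then $\liminf_N\E\,\MSE(\fh)>0$ for any data-dependent bandwidths $M=M_N$.
\end{theorem}

\begin{theorem}[All targets, $M\le N$]\label{thm:all}
Under Assumption~\ref{ass:tail}, for every square-integrable $f^*$ and any data-dependent bandwidths $M=M_N\le N$, we have $\liminf_N\E\,\MSE(\fh)\ge\sigma^2/(9B_1^2)$.
\end{theorem}

The next section proves the inequality announced in the introduction. Theorem~\ref{thm:main} follows from it by the triangle inequality and the law of large numbers.

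\section{Lower bound on the mean squared error}\label{sec:bound}

Assume Condition~\ref{con:env}. For each $k\in Q$, fix a shortest alias $k'$ of $k$, and put $R=1+\sqrt d/2$. Every coordinate of $k$ is at most $N/2$ in absolute value, so
\begin{equation}\label{eq:geom}
|k+mN|\ge|m|N/2\quad\text{for all }m\in\Z^d,
\qquad\text{and}\qquad
N/2\le|k'|\le RN .
\end{equation}
The last inequality holds because $|k'|\le|k|+N$.

\begin{lemma}[The shortest alias controls the head or the tail]\label{lem:alias}
There is a constant $B=B(d,\rho,b,\gamma)$ such that, for all $k\in Q$,
\[
G[k]\le B\,G[k']\quad\text{if }M>N,
\qquad\qquad
\sum_{m\ne0}G[k+mN]\le B\,G[k']\quad\text{if }M\le N .
\]
\end{lemma}

\begin{proof}
If $M>N$, then $|k'|/M\le R$. So $G[k']\ge\rho(R)$, while $G[k]\le b\rho(0)$.

If $M\le N$ and $m\ne0$, then $|k+mN|/M\ge|k'|/M\ge\frac12$. By \eqref{eq:env}, \eqref{eq:decay} and \eqref{eq:geom},
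\[
G[k+mN]\le b^2\Bigl(\frac{|k'|}{|k+mN|}\Bigr)^{\gamma}G[k']\le b^2\Bigl(\frac{2R}{|m|}\Bigr)^{\gamma}G[k'] .
\]
The right side is summable over $m\ne0$ because $\gamma>d$.
\end{proof}

\begin{lemma}[Signal or grid error]\label{lem:key}
Let $C=\sqrt{1+B^2}$. For all $N$ and $M$, every $h$ in the span of $\{K_M(\cdot,x):x\in X_N\}$, and every $p\in\mathcal P_N$,
\[
\min\bigl\{\norm{p},\ \norm{h-p}_N\bigr\}\le C\,\norm{h-p}.
\]
\end{lemma}

\begin{proof}
Let $H$, $P$ and $U=H-P$ be the Fourier coefficients of $h$, $p$ and $h-p$. Put $D[k]=|U[k]|+B|U[k']|$ for $k\in Q$. The $2n$ frequencies $k,k'$ are distinct, so Cauchy--Schwarz and Parseval give
\[
\sum_{k\in Q}D[k]^2\le C^2\norm{h-p}^2 .
\]
By \eqref{eq:span}, Lemma~\ref{lem:alias} remains true with $|H|$ in place of $G$. Also $H=U$ at every alias, since $P$ vanishes outside $Q$. Therefore, for all $k\in Q$,
\begin{align*}
|P[k]|&\le|U[k]|+|H[k]|\le D[k] &&\text{if }M>N,\\
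\Bigl|\sum_mU[k+mN]\Bigr|&\le|U[k]|+\sum_{m\ne0}|H[k+mN]|\le D[k] &&\text{if }M\le N .
\end{align*}
Square and sum over $k\in Q$. The left side becomes $\norm{p}^2$ in the first case and, by \eqref{eq:grid}, $\norm{h-p}_N^2$ in the second.
\end{proof}

\section{Discussion and Outlook}

Lemma~\ref{lem:key} concerns the span of the representers and is indifferent to how $h$ was fitted. The proof of \eqref{eq:main} therefore applies to any real $h$ in the span, with $\norm{\xi}_N$ replaced by $\norm{h-f^*}_N\ge\norm{\xi}_N-\norm{h-y}_N$. So ridge regression and gradient descent from zero are also inconsistent for continuous $f^*\ne0$ whenever their training error stays below $\sigma^2$ by a fixed margin. This parallels a random-design result of \cite{HHLS} for Sobolev kernels.

Our argument gives a lower bound only, and does not reproduce the exact risk curves obtained in \cite{BBP}. It also relies on the grid, through \eqref{eq:grid} and \eqref{eq:span}. It would be interesting to find a version of Lemma~\ref{lem:key} for random designs.

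\appendix
\section*{Appendices}

\section{Proof of main result}\label{app:main}

\begin{proof}[Proof of Theorem~\ref{thm:main}]
Take $p\in\mathcal P_N$ and let $\delta=\norm{f^*-p}_\infty$. Since $\fh-f^*=\xi$ on the grid,
\[
\norm{p}\ge\norm{f^*}-\delta,\qquad
\norm{\fh-p}_N\ge\norm{\xi}_N-\delta,\qquad
\norm{\fh-p}\le\norm{\fh-f^*}+\delta .
\]
Substituting these into Lemma~\ref{lem:key} and taking the infimum over $p$ gives \eqref{eq:main}.

Neither $\delta_N$ nor $\norm{\xi}_N$ depends on $M$. We have $\delta_N\to0$, and $\norm{\xi}_N\to\sigma$ in probability by the law of large numbers. Hence, for $0<t<C^{-2}\min\{\norm{f^*}^2,\sigma^2\}$, with probability tending to one, $\MSE(\fh)\ge t$ for all $M$. The expected error is therefore at least $t(1-o(1))$ under any rule for choosing $M$.
\end{proof}

\section{Proofs of the companion theorems}\label{app:companion}

This appendix is not needed for Theorem~\ref{thm:main}. Assumption~\ref{ass:tail} allows exceptional classes, which may move with the bandwidth. We handle them by capping the contribution of each class. Throughout, $H$ denotes the Fourier coefficients of $\fh$.

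\begin{proof}[Proof of Theorem~\ref{thm:all}]
For $k\in Q$ put
\[
Y[k]=\frac1n\sum_{x\in X_N}y_xe^{-jk\cdot x},\qquad
u_k=\frac{\sqrt n}{\sigma}\operatorname{Re}Y[k],\qquad
T_N=\frac1n\sum_{k\in Q}(1-\cos u_k)\in[0,2].
\]
These quantities do not involve $M$. Interpolation gives $Y[k]=\sum_mH[k+mN]$.

Let $M\le N$. Let $Z\subset Q$ consist of the exceptions in Assumption~\ref{ass:tail} together with all $k$ such that $|k|\le\sqrt N$. Then $|Z|=o(n)$ uniformly in $M$. For $k\in Q\setminus Z$, \eqref{eq:span} gives $|Y[k]|\le B_1\max_m|H[k+mN]|$, and every member of the class of $k$ has length at least $|k|>\sqrt N$. Hence
\[
\frac1{B_1^2}\sum_{k\in Q\setminus Z}|Y[k]|^2\le\sum_{|\ell|>\sqrt N}|H[\ell]|^2\le2\,\MSE(\fh)+2\sum_{|\ell|>\sqrt N}|V[\ell]|^2 .
\]
The last sum tends to zero. Since $1-\cos u\le\min\{u^2/2,\,2\}$, we also have
\[
T_N\le\frac1{2\sigma^2}\sum_{k\in Q\setminus Z}|Y[k]|^2+\frac{2|Z|}{n}.
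\]
Together these give
\begin{equation}\label{eq:T}
\MSE(\fh)\ge\frac{\sigma^2}{B_1^2}\,T_N-o(1)\qquad\text{for all }M\le N,
\end{equation}
where the $o(1)$ term is deterministic and independent of $M$.

It remains to show that $\E\,T_N\ge1/9$ for large $N$. The characteristic function $\chi$ of $\xi_x/\sigma$ satisfies $\chi(t)=1-t^2/2+o(t^2)$, so $|\chi(t)|\le e^{-t^2/4}$ near $0$. Also $\sum_{x\in X_N}\cos^2(k\cdot x)$ equals $n/2$ or $n$. Thus, for large $N$ and all $k\in Q$,
\[
\E\cos u_k\le|\E\,e^{ju_k}|=\prod_{x\in X_N}\Bigl|\chi\Bigl(\frac{\cos(k\cdot x)}{\sqrt n}\Bigr)\Bigr|\le e^{-1/8}<\frac89 .\qedhere
\]
\end{proof}

\begin{proof}[Proof of Theorem~\ref{thm:one}]
For large $N$ we have $V[k_0]\ge\frac12$ and $V[k_0+m_0N]=0$. If $M>N$, then Assumption~\ref{ass:head} and \eqref{eq:span} give
\[
\tfrac12\le|V[k_0]-H[k_0]|+B_2\,|H[k_0+m_0N]|\le(1+B_2)\,\norm{\fh-f^*}.
\]
Combine this with $T_N\le2$ and \eqref{eq:T}. We obtain a constant $c>0$ such that $\MSE(\fh)\ge c\,T_N-o(1)$ for all $M>0$. Now take expectations.
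\end{proof}

\section{Miscellaneous results}\label{app:misc}

\begin{proof}[Proof of Proposition~\ref{prop:compare}]
\emph{Monotonic Boundedness.} This condition requires \eqref{eq:env}, up to normalization, for a positive decreasing $\rho$. Among its further requirements is
\begin{equation}\label{eq:source}
\rho(s+q)\le C''(1+q^2)^{-(d+1)/2}\rho(s)\qquad\text{for all }s\ge0,\ q\in\Z_{\ge0}.
\end{equation}
Given $t\ge s\ge\frac12$, take $q=\lfloor t-s\rfloor$. Then $t/s\le2q+3\le4\sqrt{1+q^2}$, so
\[
\rho(t)\le\rho(s+q)\le4^{d+1}C''(s/t)^{d+1}\rho(s).
\]
This is \eqref{eq:decay} with $\gamma=d+1$, after enlarging $b$.

\emph{Spectral Tail.} This assumption states that, for $M\le N$ and all $\ell\in\{0,\dots,N\}^d$ with $o(n)$ exceptions (a bound we read as uniform in $M$),
\[
G[\ell+mN]\le C_1(1+|m|^2)^{-(d+1)/2}\,G[\ell]\qquad\text{for all }m\in\Z_{\ge0}^d .
\]
If this is assumed for all $m\in\Z^d$ (Remark~\ref{rem:sign}), summing over $m$ gives Assumption~\ref{ass:tail}. If instead $G$ is even in each coordinate, split a class into $2^d$ parts according to which coordinates are negative. Reflecting those coordinates maps each part onto $\ell+N\Z^d_{\ge0}$ for some $\ell\in\{0,\dots,N\}^d$. Unless $\ell$ is exceptional, the sum of $G$ over that part is at most a constant times $G[\ell]$, which is one of the values of $G$ on the class. Each $\ell$ arises from at most $2^d$ classes, so only $o(n)$ classes are exceptional.

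\emph{Spectral Head.} This assumption provides $k_0$, a non-zero $m_0\in\{0,1\}^d$ and constants $C_2,C_3$ such that $G[k_0]\le C_3\,G[k_0+M'm_0]$ for all $M\ge C_2$ and all integers $0\le M'<M$. Take $M'=N\ge C_2$.

\emph{Targets.} The targets in the main theorem of \cite{BBP} equal their Fourier series and have square-integrable derivatives up to order $r=\lfloor d/2\rfloor+1$. Since $2r>d$,
\[
\Bigl(\sum_k|V[k]|\Bigr)^2\le\sum_k(1+|k|^2)^r|V[k]|^2\cdot\sum_k(1+|k|^2)^{-r}<\infty .
\]
So the series converges uniformly and $f^*$ is continuous.
\end{proof}

\begin{proof}[Proof of Proposition~\ref{prop:examples}]
Take $\gamma=d+1$ and $w(t)=t^\gamma\rho(t)$. Inequality \eqref{eq:decay} says that $w(t)\le b\,w(s)$ for $t\ge s\ge\frac12$. For the Gaussian and Cauchy kernels this holds because $w$ is positive, continuous and eventually decreasing on $[\frac12,\infty)$. For the Laplace kernel it holds because $5^{-\gamma/2}\le w\le1$ there.
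\end{proof}

The Laplace profile does not satisfy \eqref{eq:source} as written, because $\rho(s+q)/\rho(s)\to1$ as $s\to\infty$. This is why Condition~\ref{con:env} uses the weaker requirement \eqref{eq:decay}.

\end{document}
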